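# Strong Regularity over Cone Reducible Sets: Universality of the Second Order Condition and Failure of the Clarke Jacobian Criterion

Claude

*Autonomous unpublished manuscript*

We study locally optimal solutions of problems whose constraint set is closed, convex, and $\mathcal C^2$-cone reducible at every point. Under constraint nondegeneracy, strong regularity amounts to the positivity of a quadratic form on a certain set of directions. For the semidefinite cone, this set is the affine hull of the critical cone. We determine which sets occur in general. If the critical cone is nonzero, they are, up to a linear embedding, exactly the closed unions of lines through the origin that are invariant under translation by that affine hull. Each is realized by a $\mathcal C^\infty$-cone reducible cone. Consequently, the strong second order sufficient condition with nondegeneracy need not imply strong regularity, and strong regularity need not imply the nonsingularity of Clarke's Jacobian of the Karush-Kuhn-Tucker system. The smallest dimensions of the constraint space in which these implications fail are three and five, respectively. This answers a question of Sun (2006) in the negative.

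*Key words:* cone reducible set; strong regularity; strong second order sufficient condition; Clarke's Jacobian; universality.

*MSC2020 Subject Classification:* Primary: 90C31, 49J53; Secondary: 90C46, 52A20

---

## 1. Introduction

Let $X$ and $Y$ be Euclidean spaces, let $f:X\to\mathbb R$ and $G:X\to Y$ be of class $\mathcal C^2$, and let $K\subseteq Y$ be closed and convex. We are concerned with the problem

$$(OP)\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad G(x)\in K. \tag{1}$$

Write $L(x,\mu):=f(x)+\langle\mu,G(x)\rangle$. Let $\mathcal T_K$, $\mathcal N_K$, and $\Pi_K$ denote the tangent cone, the normal cone, and the metric projector of $K$. The Karush-Kuhn-Tucker (KKT) points of $(OP)$ are the zeros of

$$F(x,\mu):=\begin{bmatrix}\nabla_xL(x,\mu)\\ -G(x)+\Pi_K(G(x)+\mu)\end{bmatrix}. \tag{2}$$

Let $(\bar x,\bar\mu)$ be a KKT point such that $\bar x$ is locally optimal and satisfies Robinson's constraint qualification (CQ). For nonlinear semidefinite programming, Sun [19, Theorem 4.1] proved the equivalence of ten conditions. The first three, made precise in Section 3, are:

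- **(a)** the strong second order sufficient condition and constraint nondegeneracy hold at $\bar x$;
- **(b)** Clarke's Jacobian $\partial F(\bar x,\bar\mu)$ has no singular element;
- **(c)** the KKT point $(\bar x,\bar\mu)$ is strongly regular in the sense of Robinson [17].

He asked whether these equivalences extend to other $\mathcal C^2$-cone reducible sets [19, Section 5].

There is considerable evidence on the positive side. The second order cone was treated by Bonnans and Ramírez C. [4] and by Wang and Zhang [21]. For every $\mathcal C^2$-cone reducible set, (c) can be characterized by nondegeneracy together with either uniform second order growth (Bonnans and Shapiro [5, Theorem 5.24]) or a coderivative condition (Mordukhovich et al. [14, Theorem 5.6]). The equivalence of (c) with the Aubin property, proved for semidefinite programs by Chen et al. [6], extends to the whole class (Ma and Sun [12]).

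General results linking second order conditions with Clarke's Jacobian or with tilt stability are due to Ouyang and Milzarek [16], Tang and Wang [20], and Mordukhovich et al. [15]. They rest on additional structural hypotheses; see [16, (P.1)], [20, Assumption 2.2], and [15, Assumption 2.3]. In the present setting, each of these hypotheses forces the set

$$\mathcal Z_K(y,\mu):=\bigcup_{V\in\partial_B\Pi_K(y+\mu)}\operatorname{range}V,\qquad \mu\in\mathcal N_K(y), \tag{3}$$

to be a linear space. Here $\partial_B$ denotes the set of limits of Jacobians at nearby points of differentiability.

The aim of this paper is to find out exactly what cone reducibility implies about the set (3). This set governs all three conditions. Strong regularity requires positivity on $\mathcal Z_K$, whereas (a) requires it only on the affine hull of the critical cone. Moreover, (b) and (c) agree for all problem data precisely when $\mathcal Z_K$ is a linear space.

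Our main result, Theorem 4.1, lists all the sets $\mathcal Z_K$ that occur. In particular, let $\Gamma\subseteq\mathbb R^n$ be any closed union of lines through the origin. We construct a $\mathcal C^\infty$-cone reducible cone in $\mathbb R^{2n+4}$ and a normal vector at its vertex for which the critical cone is a single ray, while $\mathcal Z_K$ is a copy of $\mathbb R\times\Gamma$. If $\Gamma$ is semialgebraic, the cone can be chosen, in a space of possibly larger dimension, to be semialgebraic with analytic reductions. One consequence is that, for some cones of the latter kind, no system of linear matrix inequalities in the Hessian describes strong regularity, even with auxiliary variables.

For general nonsmooth equations, it is well known that Clarke's condition is not necessary for Lipschitz invertibility (Kummer [11]). The difficulty here is to produce this behavior in a KKT system, at a minimizer, and over a set that is reducible at *every* point. Reducibility at the reference point alone says little, since any pointed closed convex cone is reducible at its vertex.

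Section 2 develops a calculus for (3) and derives the restriction that reducibility imposes on it. Section 3 relates (3) to conditions (a)–(c). Section 4 contains the construction and the main theorem. The smallest counterexamples are found in Section 5, and Section 6 closes with two questions.

## 2. Ranges of Limiting Jacobians

Throughout, $r\in\{2,\infty,\omega\}$, where $\mathcal C^\omega$ means real analytic. We write $\operatorname{lin}T$ for the lineality space of a convex cone $T$. The following notion comes from Bonnans and Shapiro [5, Definition 3.135].

**Definition 2.1** *A closed convex set $K$ is $\mathcal C^r$-cone reducible at $y\in K$ if, near $y$, it has the form $\Xi^{-1}(Q)$, where $Q$ is a pointed closed convex cone in a Euclidean space, $\Xi$ is of class $\mathcal C^r$, $\Xi(y)=0$, and $\Xi'(y)$ is onto. It is $\mathcal C^r$-cone reducible if this holds at each of its points.*

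In this situation, let $P$ be the orthogonal projector onto $\ker\Xi'(y)$, and put $\Psi(y'):=P(y'-y)+\Xi'(y)^\dagger\,\Xi(y')$. Since $\mathcal T_K(y)=\Xi'(y)^{-1}Q$, we have

$$\Psi(y)=0,\qquad \Psi'(y)=I,\qquad y'\in K\iff\Psi(y')\in\mathcal T_K(y)\quad\text{for }y'\text{ near }y. \tag{4}$$

Conversely, $K$ is reducible at $y$ whenever a local $\mathcal C^r$ diffeomorphism takes $y$ to $0$ and $K$ to a closed convex cone; one factors out the lineality space of that cone. Reducibility of convex sets is therefore preserved by local diffeomorphisms and Cartesian products.

For any closed convex $K$ and $\mu\in\mathcal N_K(y)$, define

$$\begin{aligned}
C_K(y,\mu)&:=\mathcal T_K(y)\cap\mu^\perp,\\
\mathcal G_K(y,\mu)&:=\{(Vh,\,h-Vh):\ V\in\partial_B\Pi_K(y+\mu),\ h\in Y\},\\
\mathcal E_K(y,\mu)&:=\{w:\ (w,0)\in\mathcal G_K(y,\mu)\}.
\end{aligned}$$

The first set is the critical cone. The projection of the second onto its first component is $\mathcal Z_K(y,\mu)$. The third consists of the vectors fixed by some $V\in\partial_B\Pi_K(y+\mu)$; these are the limiting directions of zero curvature. Each of $\mathcal G_K$, $\mathcal Z_K$, and $\mathcal E_K$ is a union of linear spaces.

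Recall that every $V\in\partial\Pi_K(z)$ is self-adjoint with $0\preceq V\preceq I$ (Meng et al. [13, Proposition 1]). The next lemma collects elementary facts. Its last part is the change of variables principle of Gfrerer and Outrata [8].

**Lemma 2.1** *Let $K$ and $K'$ be closed convex sets.*

(i) *The mappings $\mathcal G_K$ and $\mathcal E_K$ have closed graphs.*

(ii) *If $(w,\nu)\in\mathcal G_K(y,\mu)$, then $\langle\mu,w\rangle=0$ and $\langle w,\nu\rangle\ge0$. If $\langle w,\nu\rangle=0$, then $w\in\mathcal E_K(y,\mu)$.*

(iii) *The sets $\mathcal G$, $\mathcal Z$, and $\mathcal E$ of $K\times K'$ are the products of those of the factors.*

(iv) *If a local $\mathcal C^1$ diffeomorphism $\Theta$ takes $\operatorname{gph}\mathcal N_K$ near $(y,\mu)$ onto $\operatorname{gph}\mathcal N_{K'}$ near $\Theta(y,\mu)$, then*
$$\mathcal G_{K'}(\Theta(y,\mu))=\Theta'(y,\mu)\,\mathcal G_K(y,\mu).$$

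**Proof.** Part (i) holds because $\partial_B\Pi_K$ is bounded with closed graph, and $h=w+\nu$ is determined by $(w,\nu)$.

For (ii), the projector is constant along $z+t(z-\Pi_K(z))$, $t>-1$. Hence $V\mu=0$ for $V\in\partial_B\Pi_K(y+\mu)$, and so $\langle\mu,Vh\rangle=0$. Also $\langle w,\nu\rangle=\langle h,V(I-V)h\rangle\ge0$, and equality forces $(I-V)Vh=0$, that is, $Vw=w$.

Part (iii) follows since $\Pi_{K\times K'}$ acts componentwise.

For (iv), the contingent cone to the graph of a Lipschitz mapping consists of the pairs $(h,p)$ in which $p$ is a cluster point of the difference quotients in the direction $h$. It contains no pair $(0,p)$ with $p\neq0$. Thus it is a linear space exactly at the points of differentiability, where it is the graph of the derivative. The linear isomorphism $(z,p)\mapsto(p,z-p)$ takes $\operatorname{gph}\Pi_K$ onto $\operatorname{gph}\mathcal N_K$. Consequently, $\mathcal G_K(y,\mu)$ is the union of all limits of contingent cones to $\operatorname{gph}\mathcal N_K$ that are linear spaces, taken at points tending to $(y,\mu)$. This description is preserved by $\Theta$. □

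For $t>0$, apply (iv) to $(y,\mu)\mapsto(y,t\mu)$ and, for a closed convex cone $T$, to $(y,\mu)\mapsto(ty,\mu)$. This gives

$$\begin{aligned}
(w,\nu)\in\mathcal G_K(y,\mu)&\iff(w,t\nu)\in\mathcal G_K(y,t\mu),\\
(w,\nu)\in\mathcal G_T(y,\mu)&\iff(w,\nu/t)\in\mathcal G_T(ty,\mu).
\end{aligned} \tag{5}$$

Given $\Psi$ as in (4) and $\mu\in\mathcal N_K(y)$, put

$$H:=\nabla^2\langle\mu,\Psi\rangle(y),\qquad q(w):=\langle w,Hw\rangle. \tag{6}$$

We call $q$ the *curvature form*. At the vertex of a cone we take $\Psi$ to be the identity, so that $q=0$.

**Lemma 2.2** *Let $K$ be $\mathcal C^2$-cone reducible at $y$, let $\mu\in\mathcal N_K(y)$, and let $T:=\mathcal T_K(y)$.*

(i) *The set $\mathcal Z:=\mathcal Z_K(y,\mu)$ is closed, and $\mathcal Z=\mathcal Z_T(0,\mu)=\mathcal E_T(0,\mu)$.*

(ii) *For $w\in\mathcal Z$, one has $(w,Hw)\in\mathcal G_K(y,\mu)$ and $q(w)\ge0$.*

(iii) *For $(w,\nu)\in\mathcal G_K(y,\mu)$, one has $\langle w,\nu\rangle\ge q(w)$ and $\nu-Hw\perp\operatorname{lin}T$.*

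(iv) $\mathcal E_K(y,\mu)=\{w\in\mathcal Z:\ q(w)=0\}$.

**Proof.** The mapping $(\xi,\lambda)\mapsto\big(\Psi^{-1}(\xi),\Psi'(\Psi^{-1}(\xi))^*\lambda\big)$ takes $\operatorname{gph}\mathcal N_T$ locally onto $\operatorname{gph}\mathcal N_K$. By Lemma 2.1(iv),

$$\mathcal G_K(y,\mu)=\{(w,\nu+Hw):\ (w,\nu)\in\mathcal G_T(0,\mu)\}. \tag{7}$$

Letting $t\to\infty$ in the second line of (5) at the vertex shows that $\mathcal Z_T(0,\mu)=\mathcal E_T(0,\mu)$. This set is closed by Lemma 2.1(i). Together with (7) and Lemma 2.1(ii), this proves (i), (ii), and the inequality in (iii).

Since $\Pi_T(z+l)=\Pi_T(z)+l$ for $l\in\operatorname{lin}T$, every $V\in\partial_B\Pi_T(\mu)$ fixes $\operatorname{lin}T$ pointwise. Hence $h-Vh\perp\operatorname{lin}T$, which completes (iii).

If $w\in\mathcal E_K(y,\mu)$, then $q(w)=0$ by (ii) and (iii). The converse follows from Lemma 2.1(ii) applied to $(w,Hw)$. □

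Lemma 2.2 reduces the computation of $\mathcal Z$ to the vertex of a cone. The next result moves it away from the vertex.

**Proposition 2.1** *Let $T$ be a closed convex cone, let $\mu\in\mathcal N_T(0)$, and let $C:=T\cap\mu^\perp$. Then*

$$\mathcal Z_T(0,\mu)=\operatorname{lin}T\ \cup\bigcup_{b\in C\setminus\operatorname{lin}T}\mathcal E_T(b,\mu). \tag{8}$$

**Proof.** We saw above that $\operatorname{lin}T\subseteq\mathcal Z_T(0,\mu)$. By (5), $\mathcal E_T(b,\mu)=\mathcal E_T(tb,\mu)$ for $t>0$. Letting $t\downarrow0$ gives the inclusion "$\supseteq$".

For the converse, fix $h\in Y$ and let $V=\lim V_k$, where $V_k$ is the Jacobian of $\Pi_T$ at $z_k\to\mu$. Translating $z_k$ along $\operatorname{lin}T$ does not alter $V_k$, so we may assume $z_k\perp\operatorname{lin}T$. Then $\mu_k:=z_k-\Pi_T(z_k)\to\mu$ and $y_k:=\Pi_T(z_k)\to0$ are also orthogonal to $\operatorname{lin}T$.

If $y_k=0$ for infinitely many $k$, then $\pm V_kh=\lim_{t\downarrow0}\Pi_T(z_k\pm th)/t\in T$ for these $k$. Hence $Vh\in\operatorname{lin}T$.

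Otherwise, along a subsequence, $b_k:=y_k/\|y_k\|\to b\in C\setminus\operatorname{lin}T$. By (5),
$$\big(V_kh,\ \|y_k\|(h-V_kh)\big)\in\mathcal G_T(b_k,\mu_k).$$
Passing to the limit yields $Vh\in\mathcal E_T(b,\mu)$. □

We now use reducibility at every point.

**Proposition 2.2** *Let $K$ be $\mathcal C^2$-cone reducible and let $\mu\in\mathcal N_K(y)$. Write $T:=\mathcal T_K(y)$, $C:=C_K(y,\mu)$, and $\mathcal Z:=\mathcal Z_K(y,\mu)$. Then*

$$\mathcal Z+\operatorname{aff}C=\mathcal Z. \tag{9}$$

*In particular, $\operatorname{aff}C\subseteq\mathcal Z$. If $C=\operatorname{lin}T$, then $\mathcal Z=C$.*

**Proof.** The last assertion follows from Lemma 2.2(i) and (8). It implies (9) when $C=\operatorname{lin}T$, and hence when $\operatorname{lin}T=Y$. We proceed by induction on the codimension of $\operatorname{lin}T$, assuming $C\ne\operatorname{lin}T$.

The cone $T$ is $\mathcal C^2$-cone reducible near the origin by (4), and therefore everywhere by homogeneity. Fix $b\in C\setminus\operatorname{lin}T$. Since $\mathcal T_T(b)\supseteq T+\mathbb Rb$, the induction hypothesis applies to $(T,b,\mu)$, and $C_T(b,\mu)\supseteq C$. Thus $\mathcal Z_T(b,\mu)$ is invariant under translation by $\operatorname{aff}C$.

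Let $\Psi_b$ and $q_b$ be given by (4) and (6) for $(T,b,\mu)$. For $c\in C$ and $t>0$ we have $b+tc\in T$. So, for small $t$,
$$0\ge\langle\mu,\Psi_b(b+tc)\rangle=\tfrac12t^2q_b(c)+o(t^2),$$
and hence $q_b(c)\le0$.

Let $w\in\mathcal E_T(b,\mu)$. The linear space $\mathbb Rw+\operatorname{aff}C$ lies in $\mathcal Z_T(b,\mu)$, so $q_b$ is positive semidefinite on it. As $q_b$ vanishes on the spanning set $\{w\}\cup C$, it vanishes on this whole space. Lemma 2.2(iv) and (8) give
$$w+\operatorname{aff}C\subseteq\mathcal E_T(b,\mu)\subseteq\mathcal Z.$$
The case $w=0$ also shows that $\operatorname{lin}T+\operatorname{aff}C=\operatorname{aff}C\subseteq\mathcal Z$. Now (9) follows from (8). □

## 3. Strong Regularity and Clarke's Jacobian

In this section $K$ is $\mathcal C^2$-cone reducible and $\bar\mu\in\mathcal N_K(\bar y)$. The symbols $T$, $C$, $\mathcal Z$, $H$, and $q$ refer to $(K,\bar y,\bar\mu)$.

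We say that $(OP)$ is *based at* $(\bar y,\bar\mu)$ if it is given with a KKT point $(\bar x,\bar\mu)$ such that $G(\bar x)=\bar y$, $\bar x$ is locally optimal, and Robinson's CQ holds at $\bar x$. For such a problem, put

$$A:=\nabla^2_{xx}L(\bar x,\bar\mu),\qquad B:=G'(\bar x),\qquad \Omega(d):=\langle d,Ad\rangle+q(Bd).$$

Constraint nondegeneracy means $BX+\operatorname{lin}T=Y$. On $C$, the form $-q$ is the usual sigma term (Bonnans and Shapiro [5, Section 3.4.4]), and its values on $C$ determine it on $\operatorname{aff}C$. Condition (a) is therefore nondegeneracy together with

$$\Omega(d)>0\quad\text{for all }d\ne0\text{ with }Bd\in\operatorname{aff}C. \tag{10}$$

For nondegenerate semidefinite programs, this is condition (54) of Sun [19].

For $u=(u_1,u_2)\in X\times Y$, the canonically perturbed problem has objective $f(x)-\langle u_1,x\rangle$ and constraint $G(x)+u_2\in K$. Condition (c) is equivalent to the following: for small $u$, this problem has a unique KKT point $(x(u),\mu(u))$ near $(\bar x,\bar\mu)$, which is Lipschitz continuous in $u$ [5, Section 5.1].

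We use two results of Bonnans and Shapiro.

- Condition (c) implies nondegeneracy and uniform second order growth [5, Theorem 5.24]. That is, there are $c>0$ and a neighborhood of $\bar x$ such that, for small $u$, the perturbed objective at any feasible $x$ in that neighborhood exceeds its value at $x(u)$ by at least $c\|x-x(u)\|^2$.
- If $G$ is the identity and $(\bar y,\bar\mu)$ is a KKT point, positivity of $\Omega$ on $C\setminus\{0\}$ implies local optimality of $\bar y$ [5, Theorem 3.137].

In the variables $(x,z)$ with $z=G(x)+\mu$, the mapping $F$ is the sum of a $\mathcal C^1$ mapping and $(0,\Pi_K(z))$. Hence $\partial F(\bar x,\bar\mu)$ consists exactly of the operators

$$W_V(d,\nu):=\big(Ad+B^*\nu,\ -Bd+V(Bd+\nu)\big),\qquad V\in\partial\Pi_K(\bar y+\bar\mu). \tag{11}$$

Clarke's implicit function theorem [7, Section 7.1], applied to the perturbed version of (2), gives (b) $\Rightarrow$ (c).

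**Lemma 3.1** *If $W_V(d,\nu)=0$, then $\langle d,Ad\rangle+\langle Bd,\nu\rangle=0$. If, in addition, $d=0$ and $\bar x$ is nondegenerate, then $\nu=0$.*

**Proof.** The identity follows from the first component of (11). If $d=0$, then $B^*\nu=0$ and $V\nu=0$. Since $V$ is a convex combination of positive semidefinite elements of $\partial_B\Pi_K(\bar y+\bar\mu)$, one of these annihilates $\nu$. Thus $(0,\nu)\in\mathcal G_K(\bar y,\bar\mu)$, and $\nu\perp\operatorname{lin}T$ by Lemma 2.2(iii). Nondegeneracy gives $\nu=0$. □

The following criterion is a version, for cone reducible sets, of the quadratic bundle conditions of Rockafellar [18] and Gfrerer and Outrata [9]. We claim no novelty for it and include a proof for completeness.

**Proposition 3.1** *For a problem based at $(\bar y,\bar\mu)$, condition* (c) *holds if and only if $\bar x$ is nondegenerate and*

$$\Omega(d)>0\quad\text{for all }d\ne0\text{ with }Bd\in\mathcal Z. \tag{12}$$

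**Proof.** "If." We claim that, for some $\varepsilon>0$,

$$\varepsilon A+B^*(I-V)B\succ0\qquad\forall\,V\in\partial_B\Pi_K(\bar y+\varepsilon\bar\mu). \tag{13}$$

Otherwise there are $\varepsilon_k\downarrow0$, operators $V_k$, and unit vectors $d_k\to d$ violating (13). Put $w_k:=V_kBd_k$ and $\nu_k:=(Bd_k-w_k)/\varepsilon_k$. Then $(w_k,\nu_k)\in\mathcal G_K(\bar y,\bar\mu)$ by (5), and Lemma 2.2(iii) gives
$$0\ge\langle d_k,Ad_k\rangle+\langle w_k+\varepsilon_k\nu_k,\nu_k\rangle\ge\langle d_k,Ad_k\rangle+q(w_k)+\varepsilon_k\|\nu_k\|^2 .$$
Since $q(w_k)\ge0$, the numbers $\varepsilon_k\|\nu_k\|^2$ are bounded, so $\varepsilon_k\nu_k\to0$. Hence $w_k\to Bd\in\mathcal Z$ and $\Omega(d)\le0$, contrary to (12).

By convexity, (13) holds for all $V\in\partial\Pi_K(\bar y+\varepsilon\bar\mu)$. Consider the problem with objective $\varepsilon f$ at its KKT point $(\bar x,\varepsilon\bar\mu)$. Let $(d,\nu)$ lie in the kernel of one of its operators (11). With $h:=Bd+\nu$ we have $Bd=Vh$, and
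$$-\varepsilon\langle d,Ad\rangle=\langle Bd,\nu\rangle=\langle h,V(I-V)h\rangle\ge\langle Bd,(I-V)Bd\rangle .$$
Thus $d=0$ by (13), and $\nu=0$ by Lemma 3.1. The rescaled problem satisfies (b), and hence (c). Condition (c) is unaffected by a positive rescaling of $f$.

"Only if." Nondegeneracy holds by the result quoted above. Adding two growth inequalities with the same $u_2$ gives

$$\langle u_1-u_1',\,x(u_1,u_2)-x(u_1',u_2)\rangle\ge2c\,\|x(u_1,u_2)-x(u_1',u_2)\|^2. \tag{14}$$

Let $w:=Bd\in\mathcal Z$ and $h:=w+Hw$. By Lemma 2.2(ii), there are points $z_k\to\bar y+\bar\mu$ at which $\Pi_K$ has a Jacobian $V_k$ with $V_kh\to w$. Define
$$y_k(t):=\Pi_K(z_k+th),\qquad\mu_k(t):=z_k+th-y_k(t),$$
$$u^k(t):=\big(\nabla_xL(\bar x+td,\mu_k(t)),\ y_k(t)-G(\bar x+td)\big).$$
For large $k$ and small $t$ we have $x(u^k(t))=\bar x+td$. The derivative of $u^k$ at $t=0$ exists and tends to $(Ad+B^*Hw,\,0)$ as $k\to\infty$. If $\kappa$ is a Lipschitz constant of $x(\cdot)$, then
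$$\|x(u_1^k(t),u_2^k(0))-\bar x-td\|\le\kappa\,\|u_2^k(t)-u_2^k(0)\|.$$
Apply (14) with $u_1=u_1^k(t)$ and $(u_1',u_2)=u^k(0)$, and divide by $t^2$. Letting first $t\downarrow0$ and then $k\to\infty$, we obtain
$$\Omega(d)=\langle Ad+B^*Hw,d\rangle\ge2c\|d\|^2. \qquad\square$$

**Proposition 3.2** *For every problem based at $(\bar y,\bar\mu)$, one has* (b) $\Rightarrow$ (c) $\Rightarrow$ (a). *Furthermore:*

(i) (a) $\Rightarrow$ (c) *holds for all such problems if and only if $\mathcal Z=\operatorname{aff}C$;*

(ii) (c) $\Rightarrow$ (b) *holds for all such problems if and only if $\mathcal Z$ is a linear space.*

*When either implication fails, it fails with $G$ the identity and $f$ quadratic.*

**Proof.** The implication (c) $\Rightarrow$ (a) and the "if" part of (i) follow from Propositions 2.2 and 3.1.

Suppose that $\mathcal Z$ is a linear space, so that $q$ is convex on $\mathcal Z$. We adapt the argument of Sun [19, Propositions 2.3 and 3.2]. Assume (c) and let $W_V(d,\nu)=0$. Write $V$ as a convex combination $\sum\theta_iV_i$ of elements of $\partial_B\Pi_K(\bar y+\bar\mu)$. With $h:=Bd+\nu$ and $w_i:=V_ih$, we have $Bd=\sum\theta_iw_i\in\mathcal Z$ and
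$$\langle Bd,\nu\rangle=\langle Bd,h\rangle-\|Bd\|^2\ge\sum\theta_i\langle w_i,h-w_i\rangle\ge\sum\theta_iq(w_i)\ge q(Bd).$$
Hence $\Omega(d)\le0$. By (12) and Lemma 3.1, $(d,\nu)=0$.

For the "only if" parts, let $G$ be the identity on $Y$ and
$$f(y):=-\langle\bar\mu,y-\bar y\rangle+\tfrac12\langle y-\bar y,A(y-\bar y)\rangle,$$
where the self-adjoint operator $A$ is to be chosen. Nondegeneracy is automatic, and $\bar y$ is locally optimal whenever (10) holds.

If there is $w\in\mathcal Z\setminus\operatorname{aff}C$, choose $A$ so that $A+H$ is positive definite on $\operatorname{aff}C$ and $\langle w,(A+H)w\rangle<0$. Then (a) holds and (c) fails.

If $\mathcal Z$ is not a linear space, there are $V_1,V_2\in\partial_B\Pi_K(\bar y+\bar\mu)$ and a vector $w\notin\mathcal Z$ in the sum of their ranges. By positive semidefiniteness, this sum is the range of $V:=(V_1+V_2)/2$. Write $w=Vh$ and $\nu:=h-w$. Choose a self-adjoint $A_0$ with $A_0w=-\nu$, and put $A:=A_0+\rho P$, where $P$ is the orthogonal projector onto $w^\perp$. Since $\mathcal Z$ is closed and meets $\mathbb Rw$ only at the origin, (12) holds for large $\rho$. Then $\bar y$ is locally optimal and (c) holds, while $W_V(w,\nu)=0$. □

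## 4. Realizable Sets of Directions

Our cones will be epigraphs. The last coordinate is denoted by $z$ and its unit vector by $e$. Functions are extended by $+\infty$ outside their stated domains. For a closed convex function $\varphi\ge0$ and a zero $x$ of $\varphi$, Lemma 2.1(ii) allows us to define $\mathcal E_\varphi(x)$ by

$$\mathcal E_{\operatorname{epi}\varphi}\big((x,0),-e\big)=\mathcal E_\varphi(x)\times\{0\}.$$

We use two operations. Adding a smooth function intersects $\mathcal E_\varphi$ with a linear space. Homogenizing takes a union over the zeros of $\varphi$.

**Lemma 4.1** *Let $\varphi_0$ and $\varphi=\varphi_0+\psi$ be nonnegative closed convex functions, where $\psi$ is of class $\mathcal C^r$ on an open set containing $\operatorname{dom}\varphi_0$. If $\operatorname{epi}\varphi_0$ is $\mathcal C^r$-cone reducible, so is $\operatorname{epi}\varphi$. If $\varphi_0(x)=\psi(x)=0$, $\nabla\psi(x)=0$, and $\nabla^2\psi(x)\succeq0$, then*
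$$\mathcal E_\varphi(x)=\mathcal E_{\varphi_0}(x)\cap\ker\nabla^2\psi(x).$$

**Proof.** The diffeomorphism $(x',z)\mapsto(x',z+\psi(x'))$ takes one epigraph onto the other, which proves the first assertion.

It transforms a normal vector $(\lambda,\lambda_z)$ into $(\lambda-\lambda_z\nabla\psi(x'),\lambda_z)$. At $((x,0),-e)$, the induced mapping of normal cone graphs has derivative $(w,\nu)\mapsto(w,\nu+Rw)$, where $R:=\operatorname{diag}(\nabla^2\psi(x),0)\succeq0$. So, at this point, $(w,0)\in\mathcal G_{\operatorname{epi}\varphi}$ if and only if $(w,-Rw)\in\mathcal G_{\operatorname{epi}\varphi_0}$. By Lemma 2.1(ii), the latter forces $\langle w,Rw\rangle\le0$, and hence $Rw=0$. The formula follows. □

Let $D$ be a compact convex set, and let $\varphi:D\to[0,\infty)$ be continuous and convex with minimum $0$. Its *homogenization* is
$$\widehat\varphi(t,x):=t\varphi(x/t)\quad(t>0,\ x\in tD),\qquad\widehat\varphi(0,0):=0 .$$
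On its domain, $0\le\widehat\varphi\le t\max_D\varphi$. Hence $\widehat\varphi$ is continuous there, and $\operatorname{epi}\widehat\varphi$ is a pointed closed convex cone.

**Lemma 4.2** *Let $\varphi$ be as above, with $\operatorname{epi}\varphi$ $\mathcal C^r$-cone reducible. Then $K:=\operatorname{epi}\widehat\varphi$ and $K\cap\{t\le1\}$ are $\mathcal C^r$-cone reducible. Moreover,*
$$C_K(0,-e)=\{(t,tx,0):\ t\ge0,\ \varphi(x)=0\},\qquad \mathcal Z_K(0,-e)=\mathcal E_{\widehat\varphi}(0)\times\{0\},$$
*where*

$$\mathcal E_{\widehat\varphi}(0)=\bigcup_{x:\ \varphi(x)=0}\{(\alpha,\ \alpha x+w):\ \alpha\in\mathbb R,\ w\in\mathcal E_\varphi(x)\}. \tag{15}$$

**Proof.** On $t>0$, the analytic diffeomorphism $(t,y)\mapsto(t,ty)$ takes $(0,\infty)\times\operatorname{epi}\varphi$ and $(0,1]\times\operatorname{epi}\varphi$ onto the corresponding parts of the two sets. Near a point $(0,0,z)$ with $z>0$, both sets coincide with $\operatorname{dom}\widehat\varphi\times\mathbb R$, which is a closed convex cone with vertex at that point. Near the origin, both coincide with the cone $K$. This proves reducibility at every point.

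The formula for $C_K$ is immediate, and that for $\mathcal Z_K$ is Lemma 2.2(i).

Over $t>0$, the mapping
$$(t,y;\ \lambda_t,\lambda)\mapsto(t,\ ty;\ \lambda_t-\langle\lambda,y\rangle,\ \lambda)$$
takes the normal cone graph of $\mathbb R\times\operatorname{epi}\varphi$ onto that of $K$. Let $y=(x,0)$ with $\varphi(x)=0$. By Lemma 2.1(ii)–(iv),
$$\mathcal G_K((1,y),-e)=\{(\alpha,\ \alpha y+w;\ -\langle\nu,y\rangle,\ \nu):\ \alpha\in\mathbb R,\ (w,\nu)\in\mathcal G_{\operatorname{epi}\varphi}(y,-e)\}.$$
Setting $\nu=0$ gives $\mathcal E_K((1,y),-e)$. Formula (15) now follows from (5) and (8). □

To exploit (15), we need a convex function whose flat directions vary in a prescribed way along its zero set. The obvious candidate is $\langle u,M(s)u\rangle$ with $M(s)\succeq0$. It is not convex in general, because of the mixed derivatives in $s$ and $u$. The next lemma restores convexity without adding any curvature in $u$ at the points where $u=0$. Let

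$$D:=\{(s,v,u)\in\mathbb R^m\times\mathbb R\times\mathbb R^n:\ \|s\|\le1,\ \|u\|\le v\le1\}. \tag{16}$$

**Lemma 4.3** *Let $M:\mathbb R^m\to\mathcal S^n_+$ be of class $\mathcal C^2$. For all sufficiently small $\varepsilon>0$, the function*

$$\varphi_1(s,v,u):=\frac{\|u\|^4}{v^3}+\frac{v^2}{2-\|s\|^2}+\varepsilon\langle u,M(s)u\rangle \tag{17}$$

*is continuous and convex on $D$. The first term is read as $0$ when $v=0$.*

**Proof.** Continuity holds because $\|u\|^4/v^3\le v$ on $D$. It therefore suffices to consider second derivatives at interior points. Let primes denote derivatives along a line with direction $(\sigma,\xi,\eta)$. Put $\beta:=2-\|s\|^2\in[1,2]$ and
$$a:=v\|\sigma\|,\qquad b:=\Big|\xi-\frac{v\beta'}{\beta}\Big|,\qquad c:=\frac{\|u\|}{v}\,\Big\|\eta-\frac{\xi}{v}u\Big\| .$$
Since $|\beta'|\le2\|\sigma\|$ and $\|u\|\le v$, we have

$$|\xi|\le b+2a,\qquad \frac{\|u\|}{v}\|\eta\|\le c+b+2a. \tag{18}$$

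The first term of (17) is $v\,p_0(u/v)$, where $p_0(x):=\|x\|^4$ satisfies $\nabla^2p_0(x)\succeq4\|x\|^2I$. Its second derivative is
$$\frac1v\Big\langle\eta-\frac\xi vu,\ \nabla^2p_0(u/v)\Big(\eta-\frac\xi vu\Big)\Big\rangle\ge\frac{4c^2}{v}\ge4c^2 .$$
For the second term,
$$\Big(\frac{v^2}{\beta}\Big)''=\frac2\beta\Big(\xi-\frac{v\beta'}\beta\Big)^2+\frac{2v^2\|\sigma\|^2}{\beta^2}\ge b^2+\frac{a^2}2 .$$
Choose $\kappa>0$ such that $\|M'\|\le\kappa\|\sigma\|$ and $\|M''\|\le\kappa\|\sigma\|^2$ for all $\|s\|\le1$ and all $\sigma$. By $M\succeq0$ and (18),
$$\begin{aligned}
\langle u,Mu\rangle''&=2\langle\eta,M\eta\rangle+4\langle\eta,M'u\rangle+\langle u,M''u\rangle\\
&\ge-\kappa\big(4a(c+b+2a)+a^2\big)\\
&\ge-\kappa\,(13a^2+2b^2+2c^2).
\end{aligned}$$
Thus $\varphi_1''\ge0$ whenever $\varepsilon\kappa\le1/26$. □

**Lemma 4.4** *Let $n\ge1$, and let $\Gamma\subseteq\mathbb R^n$ be nonempty and closed with $\mathbb R\Gamma=\Gamma$. There is a $\mathcal C^\infty$ mapping $M:\mathbb R^m\to\mathcal S^n_+$, with $m=n$, such that*

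$$\Gamma=\bigcup_{\|s\|\le1}\ker M(s). \tag{19}$$

*If $\Gamma$ is semialgebraic, then* (19) *holds for some $m$ and some polynomial mapping $M:\mathbb R^m\to\mathcal S^n_+$.*

**Proof.** Let $\Sigma$ be the set of unit vectors in $\Gamma$. Like every closed set, it is the zero set of a $\mathcal C^\infty$ function $\rho\ge0$. Put
$$M(s):=\|s\|^2I-ss^T+\rho(s)I .$$
The kernel is $\mathbb Rs$ for $s\in\Sigma$, and $\{0\}$ otherwise. This gives (19).

If $\Gamma$ is semialgebraic, the finiteness theorem (Bochnak et al. [1, Theorem 2.7.2]) provides finitely many polynomials $p_{ij}$ with
$$\Sigma=\bigcup_i\{x:\ p_{ij}(x)\ge0,\ j=1,\dots,l\}.$$
The polynomial $\rho(x,y):=\prod_i\sum_j(p_{ij}(x)-y_j^2)^2$ is nonnegative, and its zero set is compact and projects onto $\Sigma$. Choose $R>0$ so that this zero set lies in the ball of radius $R$ about the origin. For $s=(x,y)/R$, put $M(s):=\|x\|^2I-xx^T+\rho(x,y)I$. □

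Take $M$ from Lemma 4.4 and $\varepsilon$ from Lemma 4.3. Define $K_\Gamma\subseteq\mathbb R^{m+n+4}$ as the closure of the set of points $(\tau,t,s,v,u,z)$ satisfying

$$\begin{gathered}
\|s\|\le t,\qquad\|u\|\le v,\qquad0<v\le t\le\tau,\\
z\ \ge\ \frac{\|u\|^4}{v^3}+\frac{tv^2}{2t^2-\|s\|^2}+\frac\varepsilon t\langle u,M(s/t)u\rangle+\frac{t^2+\|s\|^2}{\tau}.
\end{gathered} \tag{20}$$

**Proposition 4.1** *The set $K_\Gamma$ is a pointed closed convex cone and is $\mathcal C^\infty$-cone reducible. If $M$ is polynomial, it is semialgebraic and $\mathcal C^\omega$-cone reducible. In either case,*

$$\begin{aligned}
C_{K_\Gamma}(0,-e)&=\{(\tau,0,0,0,0,0):\ \tau\ge0\},\\
\mathcal Z_{K_\Gamma}(0,-e)&=\{(\tau,0,0,0,u,0):\ \tau\in\mathbb R,\ u\in\Gamma\}.
\end{aligned} \tag{21}$$

**Proof.** Let $r=\omega$ if $M$ is polynomial, and $r=\infty$ otherwise. Below, "reducible" means $\mathcal C^r$-cone reducible.

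*Step 1.* The indicator function of the unit ball in $\mathbb R^n$ has a reducible epigraph, and its set $\mathcal E$ at the origin is $\mathbb R^n$. By Lemma 4.1, the same is true of the function $\|u\|^4$ on that ball. The homogenization of the latter is

$$p(v,u):=\|u\|^4/v^3,\qquad\|u\|\le v. \tag{22}$$

By Lemma 4.2, $\operatorname{epi}p\cap\{v\le1\}$ is reducible and $\mathcal E_p(0)=\mathbb R^{1+n}$.

Define $\varphi_0(s,v,u):=p(v,u)$ on $D$. Its epigraph is the product of the unit ball of $\mathbb R^m$ with $\operatorname{epi}p\cap\{v\le1\}$, so it is reducible. For the ball and the zero normal vector, $\mathcal E$ is all of $\mathbb R^m$ at interior points, and hence at all points by Lemma 2.1(i). Therefore
$$\mathcal E_{\varphi_0}(s,0,0)=\mathbb R^{m+1+n}\qquad\text{for }\|s\|\le1 .$$

*Step 2.* We have $\varphi_1=\varphi_0+\psi$, where $\psi$ is the sum of the last two terms of (17). It is of class $\mathcal C^r$ for $\|s\|^2<2$. The zeros of $\varphi_1$ are the points $(s,0,0)$ with $\|s\|\le1$. At these points, $\psi$ and $\nabla\psi$ vanish, and
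$$\nabla^2\psi=\operatorname{diag}\Big(0,\ \frac{2}{2-\|s\|^2},\ 2\varepsilon M(s)\Big).$$
By Lemmas 4.1 and 4.3, $\operatorname{epi}\varphi_1$ is reducible and
$$\mathcal E_{\varphi_1}(s,0,0)=\mathbb R^m\times\{0\}\times\ker M(s).$$
Formulas (15) and (19) then give, in the variables $(t,s,v,u)$,
$$\mathcal E_{\widehat\varphi_1}(0)=\mathbb R\times\mathbb R^m\times\{0\}\times\Gamma .$$

*Step 3.* Put $\varphi_2:=\widehat\varphi_1+t^2+\|s\|^2$ on the compact convex set $\operatorname{dom}\widehat\varphi_1\cap\{t\le1\}$. This function is continuous, convex, and nonnegative, and it vanishes only at the origin. By Lemmas 4.2 and 4.1, its epigraph is reducible and
$$\mathcal E_{\varphi_2}(0)=\{0\}\times\{0\}\times\{0\}\times\Gamma .$$
Homogenizing with the new variable $\tau$ gives $\operatorname{epi}\widehat\varphi_2=K_\Gamma$. Lemma 4.2 now yields reducibility and (21). For polynomial $M$, semialgebraicity is clear from (20). □

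We can now show that the restrictions found in Section 2 are the only ones.

**Theorem 4.1** *Let $U$ be a linear subspace of $\mathbb R^k$ and let $S$ be a nonempty subset of $\mathbb R^k$. The following statements are equivalent.*

(i) *There are a $\mathcal C^2$-cone reducible set $K$ in some Euclidean space $Y$, a pair $(y,\mu)\in\operatorname{gph}\mathcal N_K$, and an injective linear mapping $J:\mathbb R^k\to Y$ such that*
$$\operatorname{aff}C_K(y,\mu)=J(U)\qquad\text{and}\qquad\mathcal Z_K(y,\mu)=J(S).$$

(ii) *Either $U=S=\{0\}$, or else $U\ne\{0\}$, $S$ is closed, and $\mathbb RS+U=S$.*

(iii) *Statement* (i) *holds with $K$ a pointed $\mathcal C^\infty$-cone reducible cone, $y=0$, and $\dim Y\le2k+2$.*

*If these statements hold and $S$ is semialgebraic, then* (i) *also holds with $y=0$ and $K$ a pointed, semialgebraic, $\mathcal C^\omega$-cone reducible cone, of possibly larger dimension.*

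**Proof.** "(i) $\Rightarrow$ (ii)" The set $\mathcal Z_K(y,\mu)$ is a union of linear spaces. It is closed by Lemma 2.2 and satisfies (9). If the critical cone is $\{0\}$, then so is $\operatorname{lin}\mathcal T_K(y)$, and Proposition 2.2 gives $\mathcal Z_K(y,\mu)=\{0\}$.

"(ii) $\Rightarrow$ (iii)" If $U=S=\{0\}$, take $K=\{0\}\subseteq\mathbb R^k$. If $U=\mathbb R^k$, take $K=\mathbb R^k_+$. In both cases take $\mu=0$.

In the remaining case, let $j:=\dim U\ge1$ and $n:=k-j\ge1$, and identify $U^\perp$ with $\mathbb R^n$. Then $S=U+\Gamma$, where $\Gamma:=S\cap U^\perp$ satisfies the hypotheses of Lemma 4.4. Take
$$K:=\mathbb R_+^{j-1}\times K_\Gamma,\qquad\mu:=(0,-e).$$
By (21) and Lemma 2.1(iii), after deleting zero coordinates, $\operatorname{aff}C_K(0,\mu)$ is $\mathbb R^j\times\{0\}$ and $\mathcal Z_K(0,\mu)$ is $\mathbb R^j\times\Gamma$. This determines $J$. With $m=n$, the dimension is $j+2n+3\le2k+2$. If $S$ is semialgebraic, the polynomial choice of $M$ proves the final assertion.

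"(iii) $\Rightarrow$ (i)" is trivial. □

To see what this means for second order tests, consider, for $N\in\mathcal S^n$, the problem

$$(QP_N)\qquad\min\ z+\tfrac12\big(\tau^2+\langle u,Nu\rangle\big)\quad\text{s.t.}\quad(\tau,t,s,v,u,z)\in K_\Gamma .$$

**Corollary 4.1** *For every $N$, the origin is a locally optimal solution of $(QP_N)$ with multiplier $-e$, and it satisfies* (a). *The set of matrices $N$ for which it satisfies* (c) *is*
$$\mathcal R_\Gamma=\{N\in\mathcal S^n:\ \langle u,Nu\rangle>0\ \ \forall\,u\in\Gamma\setminus\{0\}\}.$$
*In particular:*

(i) *There is a semialgebraic $\mathcal C^\omega$-cone reducible cone $K_\Gamma$ for which $\mathcal R_\Gamma$ is not a projection of a spectrahedron.*

(ii) *There is a $\mathcal C^\infty$-cone reducible cone $K_\Gamma\subseteq\mathbb R^8$ for which $\mathcal R_\Gamma$ is not semialgebraic, and membership of rational matrices in $\mathcal R_\Gamma$ is undecidable.*

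**Proof.** Here $G$ is the identity and $q=0$. So the first two assertions follow from (21) and Proposition 3.1.

(i) Take $\Gamma=\mathbb R^5_+\cup(-\mathbb R^5_+)$. The closure of $\mathcal R_\Gamma$ is the cone of copositive matrices of order five. That cone is not a projection of a spectrahedron (Bodirsky et al. [2]), whereas the class of such projections is stable under taking closures (Gouveia and Netzer [10]).

(ii) Let $\mathcal I\subseteq\mathbb N$ be a nonrecursive set. Take $m=n=2$ and the closed set
$$\Gamma:=\mathbb R(0,1)\cup\bigcup_{i\in\mathcal I}\mathbb R(1,i).$$
Let $N_\lambda$ be the matrix of the form $(u_2-\lambda u_1)^2-u_1^2/4$. For $\lambda\in\mathbb N$, we have $N_\lambda\in\mathcal R_\Gamma$ if and only if $\lambda\notin\mathcal I$. This gives undecidability. If $\mathcal R_\Gamma$ were semialgebraic, $\{\lambda\in\mathbb R:N_\lambda\in\mathcal R_\Gamma\}$ would be a finite union of intervals and points. Then $\mathcal I$ would be finite or cofinite, which is impossible. □

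**Remark 4.1** Positive definiteness on a fixed subspace is a strict linear matrix inequality in the Hessian, and finitely many such inequalities define a projection of a spectrahedron. By Corollary 4.1(i), condition (a) therefore cannot be repaired by replacing $\operatorname{aff}C$ with finitely many subspaces, even if each has its own curvature term, as long as these depend only on $(K,\bar y,\bar\mu)$.

**Remark 4.2** Conditions (h) and (j) of Sun [19, Theorem 4.1] concern the directional derivative $\Phi$ of $F$ at the KKT point. They require, respectively, that $\Phi$ be a global Lipschitz homeomorphism and that $\partial\Phi(0)$ have no singular element. Both hold for every $(QP_N)$.

Indeed, the directional derivative of $\Pi_{K_\Gamma}$ at $-e$ is the projector onto the ray in (21) (Bonnans et al. [3, Theorem 7.2]). So $\partial\Phi(0)$ consists of operators (11) with $\operatorname{range}V$ contained in the $\tau$-axis. If $W_V(d,\nu)=0$, then $d$ lies on this axis. Hence $\nu=-Ad=-d$ and $d=V(d+\nu)=0$. This proves (j), and (h) follows from Clarke's inverse function theorem and positive homogeneity. Thus these conditions do not detect $\Gamma$ either.

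## 5. Smallest Counterexamples

By Proposition 3.2, the implication (a) $\Rightarrow$ (c) fails over $K_\Gamma$ whenever $\Gamma\ne\{0\}$. The implication (c) $\Rightarrow$ (b) fails whenever $\Gamma$ is not a linear space. To reach the smallest dimension, we need a more economical version of Lemma 4.3.

**Lemma 5.1** *Let $\varepsilon:=1/1000$, and let $D$ be the polytope* (16) *with $m=n=1$. Then the function*

$$\varphi(s,v,u):=\frac{\big(v+\varepsilon(s-s^3/3)u\big)^2}{2-s^2}+\varepsilon(1-s^2)^2u^2 \tag{23}$$

*is convex on $D$.*

**Proof.** Write $\varphi=\ell^2/\beta+\varepsilon g^2$, where
$$\ell:=v+\varepsilon(s-s^3/3)u,\qquad\beta:=2-s^2,\qquad g:=(1-s^2)u .$$
On $D$ we have $v/2\le\ell\le2v$ and $1\le\beta\le2$.

Differentiate along a line with direction $(\sigma,\xi,\eta)$, and put $a:=v|\sigma|$ and $b:=|g'|$. From $g'=(1-s^2)\eta-2s\sigma u$ we get $(1-s^2)|\eta|\le b+2a$. Since
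$$\ell''=\varepsilon\big(2(1-s^2)\sigma\eta-2s\sigma^2u\big),\qquad g''=-2\sigma^2u-4s\sigma\eta,$$
it follows that
$$v|\ell''|\le\varepsilon(6a^2+2ab),\qquad|gg''|\le10a^2+4ab .$$
Therefore
$$\begin{aligned}
\varphi''&=\frac2\beta\Big(\ell'-\frac{\ell\beta'}\beta\Big)^2+\frac{2\ell^2\sigma^2}{\beta^2}+\frac{2\ell\ell''}\beta+2\varepsilon(b^2+gg'')\\
&\ge\frac{a^2}8+\varepsilon\,(2b^2-16ab-44a^2)\\
&=\Big(\frac18-76\varepsilon\Big)a^2+2\varepsilon(b-4a)^2\ \ge\ 0. \qquad\square
\end{aligned}$$

**Theorem 5.1** *Let $K\subseteq Y$ be $\mathcal C^2$-cone reducible, and consider a problem based at $(\bar y,\bar\mu)$. Let $k\le\dim Y$ be the codimension of $\operatorname{lin}\mathcal T_K(\bar y)$.*

(i) *If $k\le2$, then* (a), (b), *and* (c) *are equivalent.*

(ii) *If $k\le4$, then* (b) *and* (c) *are equivalent.*

*Both bounds are sharp, even for the minimization of a quadratic function over a pointed, semialgebraic, $\mathcal C^\omega$-cone reducible cone:*

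(iii) *There is such a problem in $\mathbb R^3$ with a locally optimal solution at which* (a) *holds and* (c) *fails.*

(iv) *There is such a problem in $\mathbb R^5$ with a locally optimal solution at which* (c) *holds and* (b) *fails.*

**Proof.** (i) and (ii). By Proposition 3.2, it suffices to show that $\mathcal Z=\operatorname{aff}C$ for $k\le2$, and that $\mathcal Z$ is a linear space for $k\le4$.

If $\bar\mu=0$, then $C=T$ and $\operatorname{aff}C\subseteq\mathcal Z=\mathcal Z_T(0,0)\subseteq\operatorname{aff}T$, so $\mathcal Z=\operatorname{aff}C$. The same conclusion holds if $C=\operatorname{lin}T$, by Proposition 2.2. In all other cases,
$$\operatorname{lin}T\subsetneq\operatorname{aff}C\subseteq\mathcal Z\subseteq\bar\mu^\perp,\qquad\dim(\bar\mu^\perp/\operatorname{lin}T)=k-1 .$$
For $k\le2$, this forces $\operatorname{aff}C=\mathcal Z$, which proves (i).

For $k\in\{3,4\}$, we use induction on $k$. If $\dim(\operatorname{aff}C/\operatorname{lin}T)\ge2$, then $\operatorname{aff}C$ has codimension at most one in $\bar\mu^\perp$. By (9), $\mathcal Z$ is either $\operatorname{aff}C$ or $\bar\mu^\perp$.

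Otherwise, $C=\operatorname{lin}T+\mathbb R_+b$ for some $b\notin\operatorname{lin}T$. The set $\mathcal E_T(b,\bar\mu)$ contains $\operatorname{lin}T$, and it is unchanged when $b$ is positively scaled or translated along $\operatorname{lin}T$. Hence $\mathcal Z=\mathcal E_T(b,\bar\mu)$ by (8). As in the proof of Proposition 2.2, the cone $T$ is $\mathcal C^2$-cone reducible and $\operatorname{lin}\mathcal T_T(b)$ has codimension less than $k$. So $\mathcal Z_T(b,\bar\mu)$ is a linear space by induction. By Lemma 2.2, $\mathcal E_T(b,\bar\mu)$ is the zero set of a positive semidefinite form on that space, and is therefore linear. This proves (ii).

(iii) Let $K:=\operatorname{epi}p$, with $p$ given by (22) and $n=1$. By Lemma 4.2 and Step 1 of the proof of Proposition 4.1, this cone has the required properties, and
$$C_K(0,-e)=\mathbb R_+\times\{(0,0)\},\qquad\mathcal Z_K(0,-e)=\mathbb R^2\times\{0\}.$$
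For the objective $z+\frac12(v^2-u^2)$, condition (10) holds at the origin and (12) fails.

(iv) Let $\varphi$ be given by (23), and let $K:=\operatorname{epi}\widehat\varphi$, with coordinates $(t,s,v,u,z)$. The indicator function of $D$ has a polyhedral epigraph. Its set $\mathcal E$ is $\mathbb R^3$ at interior points of $D$, and hence at all points of $D$. By Lemmas 4.1, 4.2, and 5.1, $K$ is a pointed, semialgebraic, $\mathcal C^\omega$-cone reducible cone.

The zeros of $\varphi$ are the points $(s,0,0)$ with $|s|\le1$. At such a point, the gradient of (23) vanishes and the Hessian form is
$$(\sigma,\xi,\eta)\mapsto\frac{2\big(\xi+\varepsilon(s-s^3/3)\eta\big)^2}{2-s^2}+2\varepsilon(1-s^2)^2\eta^2 .$$
Its kernel is $\{\xi=\eta=0\}$ for $|s|<1$. For $s=\pm1$ it is $\{\xi\pm\delta\eta=0\}$, where $\delta:=2\varepsilon/3=1/1500$. By Lemma 4.1 and (15),
$$\mathcal Z_K(0,-e)=S_+\cup S_-,\qquad S_\pm:=\{(t,s,v,u,0):\ v\pm\delta u=0\}.$$

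Consider the problem

$$\min\ z+\tfrac12\big(t^2+s^2+2u^2-\delta^{-2}v^2\big)\quad\text{s.t.}\quad(t,s,v,u,z)\in K. \tag{24}$$

The pair $(0,-e)$ is a KKT point. On $S_+\cup S_-$, the form $\Omega$ equals $t^2+s^2+u^2$, which is positive away from the origin. So the origin is locally optimal, and (c) holds by Proposition 3.1.

It remains to exhibit a singular element of $\partial F(0,-e)$. Let $a_\pm:=(0,0,\mp\delta,1,0)\in S_\pm\setminus S_\mp$. By Lemma 2.2(i), there are $V_\pm\in\partial_B\Pi_K(-e)$ with $V_\pm a_\pm=a_\pm$. The range of $V_\pm$ is a linear space inside $S_+\cup S_-$ that contains $a_\pm$, so it lies in $S_\pm$. Hence $V_\pm$ annihilates $(0,0,1,\pm\delta,0)$. On the $(v,u)$-plane, $V_\pm$ therefore acts as the orthogonal projector onto $\mathbb Ra_\pm$.

For $V:=(V_++V_-)/2$ and $d:=(0,0,1,0,0)$, we obtain
$$Vd=\frac{\delta^2}{1+\delta^2}\,d,\qquad Ad=-\delta^{-2}d .$$
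By (11), $W_V(d,\delta^{-2}d)=0$. Thus (b) fails. □

**Remark 5.1** By Lemma 2.1(iv), an invertible linear mapping of $Y$ takes $\mathcal Z$ to the corresponding set for the image of $K$. Proposition 3.2 then shows that the cones in (iii) and (iv) remain counterexamples, with suitable quadratic objectives, for every choice of scalar product on $Y$.

## 6. Conclusions

Over a $\mathcal C^2$-cone reducible set, and at a locally optimal solution satisfying Robinson's CQ, the implications (b) $\Rightarrow$ (c) $\Rightarrow$ (a) remain valid. Neither can be reversed in general, and the first counterexamples occur in dimensions five and three, respectively. Theorem 4.1 shows how little of the semidefinite theory is due to reducibility alone. Once the critical cone contains a ray, the additional directions on which the Hessian must be tested can form any closed union of lines, provided the ambient dimension is large enough.

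Two questions remain. The first is the smallest ambient dimension needed in Theorem 4.1, for which we have only the upper bound $2k+2$. The second is which sets $\mathcal Z_K$ occur when the cone reducible set $K$ is also required to be a spectrahedron.
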